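\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{FORCE Learning Converges and Stabilizes Itself in Random Nonlinear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
FORCE learning trains a recurrent network to generate a target signal by running recursive least squares on the readout while the network's own output is fed back. It has been a standard method since 2009. For nonlinear networks, however, its convergence and the stability of what it learns have rested on simulations and mean-field calculations. In this paper, we prove that FORCE converges on every periodic sequence in large Gaussian $\tanh$ networks, whenever the target entrains the network. We verify entrainment for gains below $1/2$. For generic targets and strong enough feedback we verify it at every gain, including the chaotic range. Convergence needs neither added noise nor teacher forcing: the total squared error over infinite time is arbitrarily small, the weights converge, and their limit reproduces the target exactly. For almost every initialization, the learned cycle has no Floquet multiplier outside the unit circle. If the feedback carries faint noise, of vanishing total energy, then at all but a vanishing fraction of stopping times the frozen network settles on an exponentially stable cycle and follows the target forever. In contrast, we give a target of period three on which the same recursion with teacher forcing learns an unstable cycle.
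\end{abstract}

\maketitle

\section{Introduction}

A simple way to make a recurrent network generate a signal is to keep its internal weights fixed and train only a readout that is fed back into it:
\begin{align}
x_{t+1}&=(1-h)x_t+h\,(Jr_t+b\,z_t), \label{eq:net}\\
r_t&=\tanh(x_t+\beta),\qquad z_t=w^\top r_t. \label{eq:out}
\end{align}
Here $x_t\in\mathbb{R}^n$ is the state, $h\in(0,1]$ is the leak rate, and the matrix $J$ and vectors $b,\beta$ are random. The task is to find $w$ such that $z_t$ follows a target $f_t$.

The echo state method \cite{JH04} uses teacher forcing. It feeds back $f_t$ in place of $z_t$ during training, which reduces the task to linear regression, but the result may be unstable once the loop is closed. The FORCE algorithm of Sussillo and Abbott \cite{SA09} keeps the loop closed from the start and updates $w$ by recursive least squares. It works on spontaneously chaotic networks \cite{SCS88} and has been extended to spiking networks and to recurrent weights \cite{NC17,DP18}. Sussillo and Abbott observed that it succeeds when the feedback suppresses the chaos. They also argued that its small errors let it sample instabilities and remove them. To our knowledge, neither claim has been proved for a nonlinear network. The obstacle is that the regression data depend on all earlier estimates of $w$, through a loop that may be unstable.

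Several works have analyzed parts of this problem. In \cite{RB17,MO19}, mean-field theory is used to study the stability of fixed points for a given readout, and \cite{Sus21} studies the quality of solutions in linear networks. In \cite{FU23}, dynamical mean-field equations are derived for FORCE in a simplified chaotic model. The recent work \cite{Vai26} does the same for a $\tanh$ network with a constant target and a slow gradient rule. These calculations describe learning but do not prove convergence. In system identification, the analogous recursion is the output error method. Its classical convergence theory concerns stable linear systems with an external input, under a positive-real condition \cite{Lan76,Lju77}.

In this work, we analyze the nonlinear closed loop itself, at finite width and over infinite time. Our main result is Corollary \ref{cor:main}. It shows that large Gaussian networks learn periodic sequences exactly, and that the closed loop steers learning away from unstable solutions. Convergence follows from the existence of one readout that is insensitive to small feedback errors, even though the algorithm need not find that readout. Its existence bounds the total error of the run. Stability under faint noise then follows because a readout with a poor stability margin would amplify the noise and exhaust this bound.

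The proof uses several known tools. The first step is the be-the-leader inequality \cite{KV05}, applied to self-generated data as in \cite{RGB11}. Readouts that correct errors in their own feedback appear in \cite{MJS07}. As in \cite{ENS23}, we treat linear feedback as a rank-one change of the recurrent matrix and use analyticity to discard exceptional cases. The exclusion of unstable limits follows the pattern of saddle-avoidance arguments \cite{LSJR16}. The idea that an unstable adaptive loop supplies its own excitation is familiar in adaptive control \cite{And85,Tow96}.

Section \ref{sec:theory} defines the algorithm. Section \ref{sec:given} proves convergence and stability for any network that satisfies a deterministic condition, and Section \ref{sec:gauss} verifies this condition for Gaussian networks. Section \ref{sec:tf} makes the comparison with teacher forcing, and Section \ref{sec:end} discusses the limits of the results.

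We write $|v|$ for the Euclidean norm, $\|v\|_n=|v|/\sqrt n$ for its normalized version, and $\|M\|$ for the operator norm. The norms $\|u\|_2$ and $\|u\|_\infty$ of a sequence are taken over time. The conjugate transpose is $\ell^\dagger$. We put $\lambda=1-h$. The target $f$ is a real sequence of minimal period $p$, and $t\equiv j$ means congruence modulo $p$. Positive constants $C,c$ may change from line to line.

\section{Theory of FORCE Learning}
\label{sec:theory}

\subsection{Recursive Least Squares in a Closed Loop}

Define
\begin{align*}
r(x)&=\tanh(x+\beta), & F(x,v)&=\lambda x+h(Jr(x)+bv),\\
D(x)&=\operatorname{diag}\tanh'(x+\beta), & A(x)&=\lambda I+hJD(x).
\end{align*}
FORCE starts from $x_0$, a readout $w_{-1}$ and a positive definite matrix $P_{-1}$. The usual choice is $w_{-1}=0$ and $P_{-1}=I/\alpha$. With $r_t=r(x_t)$, it computes
\begin{align}
P_t^{-1}&=P_{t-1}^{-1}+r_tr_t^\top,\qquad w_t=w_{t-1}-(w_{t-1}^\top r_t-f_t)P_tr_t, \label{eq:rls}\\
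x_{t+1}&=F(x_t,\;w_t^\top r_t+\eta_t). \label{eq:loop}
\end{align}
The disturbance $\eta_t$ is zero unless stated otherwise. The output error is $e_t=w_t^\top r_t-f_t$. As always for recursive least squares, $w_t$ minimizes
\begin{equation}
S_t(w)=(w-w_{-1})^\top P_{-1}^{-1}(w-w_{-1})+\sum_{s=0}^t(w^\top r_s-f_s)^2,
\end{equation}
whose Hessian is $2P_t^{-1}$. The equation $\nabla S_t(w_t)=0$ gives
\begin{equation}
w_t-w_{t-1}=-e_tP_{t-1}r_t. \label{eq:step}
\end{equation}

\subsection{Entrainment and the Frozen Network}

For a sequence $u$ of feedback errors, let $x_t[u]$ solve $x_{t+1}=F(x_t,f_t+u_t)$ from $x_0$. Thus $x_t[0]$ is the teacher-forced trajectory. Let $K\ge1$, $0<\rho<1$ and $\delta>0$. We call the network $(K,\rho,\delta)$-\emph{entrained} if $x^*_{t+1}=F(x_t^*,f_t)$ has a $p$-periodic solution such that
\begin{equation}
\|x_t[0]-x_t^*\|_n\le K\rho^t,\qquad \|A(x_{t-1}[u])\cdots A(x_s[u])\|\le K\rho^{t-s} \label{eq:entrain}
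\end{equation}
for all $0\le s\le t$ and $\|u\|_\infty\le\delta$. This expresses that the target suppresses chaos \cite{SA09,RAS10}. It involves neither a readout nor learning. Differentiating in $u$ shows that, for $\|u\|_\infty,\|u'\|_\infty\le\delta$,
\begin{equation}
|x_t[u]-x_t[u']|\le K|b|\sum_{s<t}\rho^{t-1-s}|u_s-u_s'|. \label{eq:lip}
\end{equation}

Write $r_t^*$, $D_t$ and $A_t$ for the values of $r$, $D$ and $A$ at $x_t^*$. The \emph{frozen network} with readout $w$ is the map $x\mapsto F(x,w^\top r(x))$. Its Jacobian at $x_t^*$, and the product of these Jacobians over a period, are
\begin{equation}
\bar A_t(w)=A_t+h\,b\,w^\top D_t,\qquad M_t(w)=\bar A_{t+p-1}(w)\cdots\bar A_t(w). \label{eq:mono}
\end{equation}
If $w^\top r_t^*=f_t$ for all $t$, then $x^*$ is a cycle of the frozen network. Its Floquet multipliers are the eigenvalues of $M_0(w)$.

Finally, for $0<\epsilon\le\delta/2$, we call a readout $\hat w$ \emph{$\epsilon$-tolerant} if
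\begin{equation}
S_{-1}(\hat w)+\sum_{t\ge0}\big(\hat w^\top r(x_t[u])-f_t\big)^2\le\epsilon^2\qquad\text{whenever }\|u\|_2\le2\epsilon. \label{eq:tol}
\end{equation}

\section{Convergence and Self-Stabilization for a Given Network}
\label{sec:given}

We begin with a theorem for an individual network.

\begin{theorem}[FORCE in a network with a tolerant readout]\label{thm:given}
Suppose that the network is entrained and that an $\epsilon$-tolerant readout exists.
\begin{enumerate}
\item[(a)] Without noise, $\sum_{t\ge0}e_t^2\le\epsilon^2$ and $x_t-x_t^*\to0$. The readouts converge to a limit $w_\infty$ with $w_\infty^\top r_t^*=f_t$ for all $t$.
\item[(b)] Fix $J,b,\beta$ with $J$ invertible. The triples $(x_0,w_{-1},P_{-1})$ for which the hypotheses hold and $M_0(w_\infty)$ has spectral radius greater than one form a Lebesgue null set.
\item[(c)] Let $\eta_t=\pm\sigma$ with independent fair signs, and let $T=\lfloor\epsilon^2/\sigma^2\rfloor$. Call $t$ \emph{successful} if the frozen network with readout $w_{t-1}$, started at $x_t$, converges to an exponentially stable cycle and its output stays within $\sigma^{4/9}$ of the target forever. For small $\sigma$, the expected number of unsuccessful $t\le T$ is at most $C\sigma^{-16/9}$.
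\end{enumerate}
\end{theorem}

To interpret (c), fix $16/9<a<2$ and stop at a uniformly random time up to $\sigma^{-a}$. As $\sigma\to0$, the probability of success tends to one while the total energy of the injected noise tends to zero. In this section, constants may depend on the network, the target, $\epsilon$ and the initialization, but not on time or on the noise.

\subsection{Preliminary Definitions and Relations}

Put $\xi_t=x_t-x_t^*$. We measure the stability of a readout by its margin
\begin{equation}
m_t(w)=\min_{\mu\in\mathbb{C},\,|\mu|\ge1}s_{\min}\big(\mu I-M_t(w)\big),
\end{equation}
where $s_{\min}$ is the least singular value. Letting $s\to\infty$ in \eqref{eq:entrain}, with $t-s$ fixed and $u=0$, gives $\|M_t(0)^k\|\le K\rho^{kp}$. Hence $m_*=\min_tm_t(0)$ is positive.

Let $\Gamma_t(w)$ be the $n\times p$ matrix with columns $\bar A_{t+p-1}(w)\cdots\bar A_{t+j+1}(w)\,hb$, for $0\le j<p$. It describes how one period of disturbances affects the state. Let $V_t(w)$ have rows $w^\top D_{t+j}A_{t+j-1}\cdots A_t$. Telescoping \eqref{eq:mono} gives
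\[
M_t(w)=M_t(0)+\Gamma_t(w)V_t(w).
\]
Suppose that $m_t(w)<1/L\le m_*/2$. Then there are $|\mu|\ge1$ and a unit vector $\ell\in\mathbb{C}^n$ with
\begin{equation}
|\ell^\dagger(\mu I-M_t(w))|<1/L,\qquad |\ell^\dagger\Gamma_t(w)|\,\|V_t(w)\|\ge m_*/2. \label{eq:reach}
\end{equation}
The second inequality follows from the first because $|\ell^\dagger(\mu I-M_t(0))|\ge m_*$. Thus every poorly damped mode created by the feedback can be excited through the feedback line.

\subsection{Lemmas for Bounding the Error and Excluding Unstable Readouts}

\begin{lemma}[Finite total error]\label{lem:energy}
Under the hypotheses of Theorem \ref{thm:given}, let $\|\eta\|_2\le\epsilon$. Then $\sum_{s\le t}e_s^2\le S_t(w_t)\le\epsilon^2$ and $|w_t|\le C$ for all $t$, and $\sum_t|\xi_t|^2\le C$. Moreover, for all $j$ and all $t\ge1$,
\begin{equation}
r_j^{*\top}P_{t-1}r_j^*\le C/t,\qquad (w_{t-1}^\top r_j^*-f_j)^2\le C/t. \label{eq:lev}
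\end{equation}
\end{lemma}

\begin{proof}
We have $S_t(w_t)=S_{t-1}(w_t)+e_t^2\ge S_{t-1}(w_{t-1})+e_t^2$, which gives the first inequality. Suppose inductively that $\sum_{s<t}e_s^2\le\epsilon^2$. Put $u_s=e_s+\eta_s$ for $s<t$ and $u_s=0$ otherwise. Then $\|u\|_2\le2\epsilon$ and $x_s=x_s[u]$ for $s\le t$. By \eqref{eq:tol}, $S_t(w_t)\le S_t(\hat w)\le\epsilon^2$, which closes the induction. The bound on $w_t$ follows from $S_{-1}(w_t)\le\epsilon^2$. The bound on $\xi$ follows from \eqref{eq:entrain}, \eqref{eq:lip} and Young's convolution inequality.

For \eqref{eq:lev} we may assume $t\ge p$. Let $\bar r$ be the mean of the $N\ge t/(2p)$ vectors $r_s$ with $s<t$ and $s\equiv j$. By convexity,
\[
|\bar r-r_j^*|^2\le C/N,\qquad N\bar r\bar r^\top\preceq P_{t-1}^{-1},\qquad N(w_{t-1}^\top\bar r-f_j)^2\le\epsilon^2.
\]
The middle relation implies $\bar r^\top P_{t-1}\bar r\le1/N$. Since $P_{t-1}\preceq P_{-1}$, both claims follow.
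\end{proof}

\begin{lemma}[Unstable limits attract only a null set]\label{lem:null}
Let $J$ be invertible. Consider noiseless runs in which $P_tr_t\to0$, $w_t\to\bar w$, and $x_t-x_t^*\to0$ for some $p$-periodic sequence $x^*$. The initial triples of those runs for which $M_0(\bar w)$, formed along $x^*$, has spectral radius greater than one form a null set.
\end{lemma}

\begin{proof}
Fix a pair $(x^*,\bar w)$ for which $M=M_0(\bar w)$ has spectral radius greater than one. For $0<\theta\le1$, let $Z$ be the closed set of initial triples whose runs satisfy
\[
|x_t-x_t^*|\le\theta,\qquad |w_t-\bar w|\le\theta,\qquad |P_tr_t|\le\theta\qquad\text{for all }t\ge0.
\]
We first show that $Z$ is null for small $\theta$. The constants below do not depend on $\theta$.

Take two runs from $Z$ with the same $(w_{-1},P_{-1})$. Mark one by primes and put $\Delta_t=x_t'-x_t$. Since $\nabla S_t(w_t')=2P_t^{-1}(w_t'-w_t)$ and $\nabla S_t'(w_t')=0$,
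\[
w_t'-w_t=P_t\sum_{s\le t}\big[r_s(w_t'^\top r_s-f_s)-r_s'(w_t'^\top r_s'-f_s)\big].
\]
Therefore $|r_t^\top(w_t'-w_t)|\le C\theta\sum_{s\le t}|\Delta_s|$. The two outputs differ by $w_t'^\top(r_t'-r_t)+r_t^\top(w_t'-w_t)$, so
\[
|\Delta_{t+1}-\bar A_t(\bar w)\Delta_t|\le C\theta\sum_{s\le t}|\Delta_s|.
\]
Put $y_k=\Delta_{kp}$ and $\Sigma_k=\sum_{s<kp}|\Delta_s|$. Iterating over one period gives
\begin{equation}
|y_{k+1}-My_k|\le C\theta(\Sigma_k+|y_k|),\qquad \Sigma_{k+1}\le(1+C\theta)\Sigma_k+C|y_k|. \label{eq:cone}
\end{equation}

Split $y=y^++y^-$ along the spectral subspaces of $M$ for moduli greater than one and at most one. Choose $1<a_1<a_2<a_3$ and norms on these subspaces with $|My^-|\le a_1|y^-|$ and $|My^+|\ge a_3|y^+|$. Suppose that $|y_k^-|\le|y_k^+|$ and $\Sigma_k\le\Lambda|y_k^+|$. If we take first $\Lambda$ large and then $\theta$ small, \eqref{eq:cone} yields
\[
|y_{k+1}^+|\ge a_2|y_k^+|,\qquad |y_{k+1}^-|\le a_2|y_k^+|,\qquad \Sigma_{k+1}\le a_2\Lambda|y_k^+|.
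\]
The supposition therefore persists. It holds at $k=0$ when $\Delta_0$ is a nonzero vector of the unstable subspace, and then $|y_k|\to\infty$. This contradicts $|\Delta_t|\le2\theta$. So every line in a fixed unstable direction meets $Z$ at most once, and $Z$ is null by Fubini's theorem.

Next, preimages of null sets under one step of FORCE are null. In the coordinates $(x,P^{-1}w,P^{-1})$, the update \eqref{eq:rls} adds $(0,f_tr(x),r(x)r(x)^\top)$ and has unit Jacobian. The update \eqref{eq:loop} fixes $(w,P)$ and has Jacobian determinant $\det(A(x)+hbw^\top D(x))$. This function is analytic in $(x,w)$. It is nonzero at $w=0$ when all coordinates of $x$ are large, because it tends to $\lambda^n$ if $h<1$ and equals $\det J\det D(x)$ if $h=1$. Hence the step is a local diffeomorphism outside a null set, which proves the assertion.

Countably many of the open $\theta$-neighborhoods chosen above cover all unstable pairs $(x^*,\bar w)$. A run with an unstable limit lies in one of the corresponding sets $Z$ at some time divisible by $p$. Its initial triple thus belongs to a countable union of null sets.
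\end{proof}

\begin{lemma}[A poor margin amplifies noise]\label{lem:cost}
In the setting of Theorem \ref{thm:given}(c), set $\eta_t=0$ for $t\ge T$. Let $L=\lceil\sigma^{-2/9}\rceil$ and
\[
E_t=\sum_{s=t}^{t+pL}(|\xi_s|^2+e_s^2).
\]
For small $\sigma$ and $L^2\le t\le T-pL$, on the event $m_t(w_{t-1})<1/L$ we have
\[
\mathbb{P}\big(E_t\ge c\sigma^2L^2\mid\eta_0,\dots,\eta_{t-1}\big)\ge1/12.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:energy} applies because $\|\eta\|_2\le\epsilon$. Condition on $\eta_0,\dots,\eta_{t-1}$, which fixes $x_t$ and $w=w_{t-1}$. For $t\le s\le t+pL$, put $o_s=w^\top r_s^*-f_s$ and $d_s=(w_s-w)^\top r_s$. Taylor's formula gives
\begin{equation}
\xi_{s+1}=\bar A_s(w)\xi_s+hb(\eta_s+o_s)+O(|d_s|+|\xi_s|^2). \label{eq:lin}
\end{equation}
Let $q_s=r_s^\top P_{t-1}r_s$. By \eqref{eq:lev}, $q_s\le C(1/t+|\xi_s|^2)$. The matrices $P_s$ decrease, so \eqref{eq:step} gives $|d_s|\le\sqrt{q_s}\sum_{i=t}^s\sqrt{q_i}\,|e_i|$. Over the block, therefore,
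\[
\|d\|_2\le\Big(\sum_sq_s\Big)\sqrt{E_t}\le C(1/L+E_t)\sqrt{E_t}.
\]

Take $\mu$ and $\ell$ from \eqref{eq:reach} and write $\Gamma=\Gamma_t(w)$. Since $|w|\le C$, we have $|\ell^\dagger\Gamma|\ge c$. Put $y_k=\ell^\dagger\xi_{t+kp}$. Let $\eta^{(k)}$ and $o$ in $\mathbb{R}^p$ collect the values of $\eta_s$ and $o_s$ over the $k$th period. From \eqref{eq:lin},
\begin{equation}
y_{k+1}-\mu y_k=\ell^\dagger\Gamma(\eta^{(k)}+o)+\omega_k,\qquad 0\le k<L, \label{eq:mode}
\end{equation}
where $\|\omega\|_2\le C(1/L+\sqrt{E_t}+E_t)\sqrt{E_t}$. If $E_t\le\sigma^2L^2$, then $\|\omega\|_2\le C\sqrt{E_t}/L$, because $\sigma L^2\le1$.

Multiply \eqref{eq:mode} by $\theta_k=\mu^{-k-1}(1-k/L)$ and sum by parts:
\[
Y:=y_0+\sum_{k=0}^{L-1}\theta_k\,\ell^\dagger\Gamma(\eta^{(k)}+o)=\frac1L\sum_{k=1}^L\mu^{-k}y_k-\sum_{k=0}^{L-1}\theta_k\omega_k.
\]
With $N^2=\sum_{k=1}^L|\mu|^{-2k}$, the Cauchy--Schwarz inequality shows that
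\begin{equation}
E_t\le\sigma^2L^2\quad\Longrightarrow\quad|Y|\le CN\sqrt{E_t}/L. \label{eq:quiet}
\end{equation}

On the other hand, $Y$ is a constant plus a sum of independent signs with fixed coefficients. The terms with $k\le L/2$ give $\sum_k|\theta_k|^2\ge N^2/8$. Hence $\E|Y|^2\ge cN^2\sigma^2$, and Khintchine's inequality gives $\E|Y|^4\le3(\E|Y|^2)^2$. By the Paley--Zygmund inequality, $|Y|^2\ge\frac12\E|Y|^2$ with probability at least $1/12$. On that event, \eqref{eq:quiet} forces $E_t\ge c\sigma^2L^2$.
\end{proof}

\subsection{Proving Convergence and Self-Stabilization}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:given}}]
(a) By Lemma \ref{lem:energy}, only the convergence of $w_t$ remains to be shown. The sequence is bounded, and by \eqref{eq:lev} its limit points lie in
\[
\mathcal{W}=\{w:w^\top r_j^*=f_j\text{ for all }j\}.
\]
Put $\tilde r_s=r_s-r_s^*$, a square-summable sequence. The strictly convex quadratic $Q(w)=S_{-1}(w)+\sum_{s\ge0}(w^\top\tilde r_s)^2$ has a unique minimizer $w_\infty$ on $\mathcal{W}$, and $S_t(w_\infty)\le Q(w_\infty)$.

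Let $v_j$ be the mean of the $N_j$ vectors $\tilde r_s$ with $s\le t$ and $s\equiv j$. Completing the square in each phase gives
\[
S_t(w)\ge S_{-1}(w)+\sum_{s\le t}(w^\top\tilde r_s)^2-\sum_jN_j(w^\top v_j)^2.
\]
Square summability implies $N_j|v_j|^2\to0$, as one sees by splitting off finitely many terms and applying Cauchy--Schwarz to the rest. Thus $Q(w_t)-o(1)\le S_t(w_t)\le Q(w_\infty)$, and every limit point equals $w_\infty$.

(b) By (a) and \eqref{eq:lev}, $r_t^\top P_tr_t\to0$. Since $P_t$ is bounded, $P_tr_t\to0$, and Lemma \ref{lem:null} applies.

(c) Noise at times $t\ge T$ is irrelevant, so we set it to zero. Lemma \ref{lem:energy} gives $\sum_tE_t\le CL$. By Lemma \ref{lem:cost}, the expected number of $t\le T$ with $m_t(w_{t-1})<1/L$ is at most
\[
L^2+pL+\frac{C}{\sigma^2L}=O(\sigma^{-16/9}).
\]
Let $\zeta=c_1L^{-4}$, with $c_1$ chosen below. By Lemma \ref{lem:energy}, at most $C\zeta^{-2}=O(\sigma^{-16/9})$ times have $|\xi_t|>\zeta$ or $\max_j|w_{t-1}^\top r_j^*-f_j|>\zeta$. We show that all remaining times are successful.

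At such a time, put $M=M_t(w_{t-1})$ and $\gamma=1-1/(2L)$. The resolvent of $M$ has norm at most $L$ on $|\mu|\ge1$, and hence at most $2L$ on $|\mu|\ge\gamma$. Cauchy's formula gives $\|M^k\|\le2L\gamma^k$. The norm $|\xi|_*=\sup_{k\ge0}\gamma^{-k}|M^k\xi|$ therefore satisfies
\[
|\xi|\le|\xi|_*\le2L|\xi|,\qquad|M\xi|_*\le\gamma|\xi|_*.
\]
Let $\Psi$ be the $p$-step map of the frozen network in the coordinate $\xi=x-x_t^*$. Then $|\Psi(0)|\le C\zeta$, and the Jacobian of $\Psi$ at $\xi$ is within $C(\zeta+|\xi|)$ of $M$.

Consider the ball $|\xi|_*\le c_2L^{-2}$. Take first $c_2$ and then $c_1$ small. On this ball, $\Psi$ has Lipschitz constant at most $1-1/(4L)$ in the norm $|\cdot|_*$, and $|\Psi(0)|_*\le c_2L^{-3}/4$. So $\Psi$ is a contraction of the ball into itself, and the ball contains $\xi_t$. The frozen trajectory converges to an exponentially stable cycle. Its output error never exceeds $C(\zeta+c_2L^{-2})$, which is at most $\sigma^{4/9}$.
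\end{proof}

\section{Convergence over the Class of Gaussian Networks}
\label{sec:gauss}

We now draw all entries independently, with
\[
J_{ij}\sim N(0,g^2/n),\qquad b_i\sim N(0,\nu^2),\qquad x_{0,i}\sim N(0,\nu_0^2),\qquad\beta_i\sim N(0,\nu_1^2).
\]
The target, the leak rate and the positive numbers $g,\nu,\nu_0,\nu_1,\alpha$ are fixed. We call $(w_{-1},P_{-1})$ \emph{admissible} if $|w_{-1}|\le n^{-1/2}$ and $P_{-1}^{-1}\preceq2\alpha I$. These pairs form a neighborhood of the usual initialization. Constants in this section do not depend on $n$.

\begin{theorem}[Entrainment suffices in a large Gaussian network]\label{thm:gauss}
Fix $(K,\rho,\delta)$. For every sufficiently small $\epsilon>0$, the following holds with probability tending to one as $n\to\infty$. If the network is $(K,\rho,\delta)$-entrained, then it has a readout that is $\epsilon$-tolerant for every admissible initialization.
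\end{theorem}

\subsection{The Infinite-Width Network}

We use two published results. The first is \cite[Theorem II.13]{DS01}: an $m\times m$ matrix of independent standard Gaussians has norm above $2\sqrt m+s$ with probability at most $e^{-s^2/2}$.

The second is the master theorem \cite[Theorem 5.4]{Yang19}, in the following special case. Start from $b,x_0,\beta$ and form finitely many vectors $v^1,\dots,v^m$. Each is either a linear combination of earlier vectors, or $J$ applied to a polynomially bounded coordinatewise function of earlier vectors. Then, for polynomially bounded $\Phi$,
\begin{equation}
\frac1n\sum_{i=1}^n\Phi(v_i^1,\dots,v_i^m)\longrightarrow\E\,\Phi(V^1,\dots,V^m) \label{eq:master}
\end{equation}
in probability, where the $V^k$ are centered and jointly Gaussian. The limits of two products $J\phi$ and $J\tilde\phi$ have covariance $g^2\E[\phi\tilde\phi]$ and are independent of the limits of $b,x_0,\beta$.

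All of these limits can be realized on one probability space $\Omega$. Let it be generated by independent centered Gaussians $B,X_0,\Theta$, of variances $\nu^2,\nu_0^2,\nu_1^2$, and standard Gaussians $G_1,G_2,\dots$. Let $\mathcal{H}\subset L^2(\Omega)$ be the closed span of $B$, $X_0$ and the $G_i$. Choose an orthonormal basis $(\chi_i)$ of $L^2(\Omega)$ and define a linear map by $\mathcal{J}\chi_i=gG_i$. Put $R(X)=\tanh(X+\Theta)$. The limit of $x_t[u]$ is then the element of $\mathcal{H}$ given by
\begin{equation}
X_{t+1}[u]=\lambda X_t[u]+h\big(\mathcal{J}R(X_t[u])+B(f_t+u_t)\big). \label{eq:mf}
\end{equation}
For $1\le k\le t$, the sensitivities $y_{t,k}[u]=\partial x_t[u]/\partial u_{t-k}$ obey $y_{t,1}=hb$ and $y_{t+1,k+1}=A(x_t[u])y_{t,k}$. They likewise have limits $Y_{t,k}[u]\in\mathcal{H}$.

Let $\mathcal{E}_n$ be the event that the network is $(K,\rho,\delta)$-entrained, $\|J\|\le3g$ and $\|b\|_n\le2\nu$. The last two conditions have probability tending to one. If $\mathbb{P}(\mathcal{E}_n)\to0$, Theorem \ref{thm:gauss} is trivial, so we assume otherwise. A bound that holds on $\mathcal{E}_n$ then passes to the deterministic limits in \eqref{eq:master}. In particular, $X_t^*=\lim_kX_{t+kp}[0]$ exists and is a periodic solution of \eqref{eq:mf} with $u=0$. For $\|u\|_\infty\le\delta$, the norms in $L^2(\Omega)$ satisfy
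\begin{equation}
\|X_t[0]-X_t^*\|\le C\rho^t,\qquad\|X_t[u]-X_t[0]\|\le C\|u\|_\infty,\qquad\|Y_{t,k}[u]\|\le C\rho^k. \label{eq:mfb}
\end{equation}

A variable $\psi\in L^2(\Omega)$ acts as a readout through $H_\psi(X)=\E[\psi R(X)]$. On $\mathcal{H}$, its derivative is $H_\psi'(X)Y=\E[\psi\tanh'(X+\Theta)Y]$.

\subsection{Lemmas for Constructing a Tolerant Readout}

\begin{lemma}[Finite nets for the driven states]\label{lem:net}
Let $k\ge0$, $\zeta>0$ and $0<\delta_1\le\delta$. Among the pairs $(t,u)$ with $t\ge k$ and $\|u\|_\infty\le\delta_1$ there is a finite subset with the following property. Every pair has a partner $(t',u')$ in the subset, chosen independently of $n$ and of the network, such that on $\mathcal{E}_n$
\[
\|x_{t-i}[u]-x_{t'-i}[u']\|_n\le\zeta,\qquad0\le i\le k.
\]
Consequently, $\mathcal{X}=\{X_t[u]:t\ge0,\ \|u\|_\infty\le\delta\}$ is totally bounded.
\end{lemma}

\begin{proof}
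By \eqref{eq:lip}, for large $m\ge k$ we may set all entries of $u$ except $u_{t-m},\dots,u_{t-1}$ to zero and round these to a finite grid, at a cost of $\zeta/2$. This handles any bounded range of $t$. If $t\ge t_0\ge m$, shift the pair back by a multiple of $p$ so that $t_0\le t'<t_0+p$. The states at times $t-m$ and $t'-m$ differ by at most $2K\rho^{t_0-m}$. The next $m$ steps have equal inputs and multiply this distance by at most $(1+3g)^m$. Now take $t_0$ large.
\end{proof}

The next lemma is a Gaussian-space form of approximation with derivatives \cite{HSW90}.

\begin{lemma}[Readouts that are almost locally constant]\label{lem:flat}
Let $\mathcal{K}_j$ be finitely many disjoint compact subsets of the closed span of $\mathcal{X}$. Let $c_j\in\mathbb{R}$ and $\zeta>0$. There is $\psi=\Phi(\Theta,X^1,\dots,X^d)$, with $X^i\in\mathcal{X}$ and $\Phi$ continuous and polynomially bounded, such that
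\[
|H_\psi-c_j|\le\zeta\quad\text{and}\quad\|H_\psi'\|\le\zeta\qquad\text{on }\mathcal{K}_j.
\]
In particular, the features $R(X)$ of distinct points of that span are linearly independent.
\end{lemma}

\begin{proof}
By compactness, the sets have disjoint orthogonal projections onto the span $\mathcal{V}$ of finitely many elements of $\mathcal{X}$. Take a smooth function on $\mathcal{V}$ that equals $c_j$ near the $j$th projection, and approximate it in $C^1$ on a large ball by a polynomial. Polynomials on $\mathcal{V}$ are spanned by the powers $\langle X,G\rangle^k$ with $G\in\mathcal{V}$ of unit norm. It is therefore enough to approximate each such power in $C^1$ on bounded subsets of $\mathcal{H}$.

Let $\pi$ be the density of $\Theta$, let $\mathrm{He}_k$ be the $k$th Hermite polynomial, and let $q$ be continuous with compact support. For $\psi=\mathrm{He}_k(G)q(\Theta)/\pi(\Theta)$, Gaussian integration by parts gives
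\[
H_\psi(X)=\langle X,G\rangle^k\,\E\,\Xi(X),\qquad\Xi(y)=\int\tanh^{(k)}(y+\theta)q(\theta)\,d\theta.
\]
For $k\ge1$, let $q$ be $\theta^{k-1}$ times a cutoff that increases to one. The derivatives of $\tanh$ decay exponentially, and integration by parts gives
\[
\int\tanh^{(k)}(y+\theta)\,\theta^{k-1}\,d\theta=2(-1)^{k-1}(k-1)!.
\]
Thus $\Xi$ tends to a nonzero constant and $\Xi'$ tends to zero, locally uniformly and under a common polynomial bound. For $k=0$, the same holds when $q$ is a bump of unit mass moving to $+\infty$. The derivative of $X\mapsto\E\,\Xi(X)$ has norm at most $(\E\,\Xi'(X)^2)^{1/2}$. Hence this function tends to a nonzero constant in $C^1$ on bounded sets, as required. The last assertion follows by taking the $\mathcal{K}_j$ to be single points.
\end{proof}

\begin{lemma}[The state determines the phase]\label{lem:sep}
The compact sets $\{X_t[0]:t\equiv j\}\cup\{X_j^*\}$, for $0\le j<p$, are pairwise disjoint.
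\end{lemma}

\begin{proof}
The component of $X_i^*$ in the range of $\mathcal{J}$ is $h\mathcal{J}U_i$, where $U_i=\sum_{k\ge0}\lambda^kR(X^*_{i-1-k})$. Since $\mathcal{J}$ is injective, $X_i^*$ determines $U_i$, and hence also $U_{i+1}=R(X_i^*)+\lambda U_i$.

Suppose that the orbit has $m$ distinct points. The span of the $U_i$ contains all the vectors $R(X_i^*)$, so it has dimension at least $m$ by Lemma \ref{lem:flat}. The map $X_i^*\mapsto U_{i+1}$ is therefore injective. Thus $X_i^*=X_j^*$ implies $U_i=U_j$ and then $X_{i-1}^*=X_{j-1}^*$. By \eqref{eq:mf}, it also implies $f_{i-1}=f_{j-1}$. Repeating this argument shows that $i-j$ is a period of $f$, so $i\equiv j$.

It remains to treat the transient. If $h<1$, the numbers $\langle X_t[0],X_0\rangle=\lambda^t\nu_0^2$ are distinct and nonzero, whereas $\langle X_j^*,X_0\rangle=0$. If $h=1$, each state determines its predecessor by \eqref{eq:mf}. A coincidence of $X_t[0]$ with a later state, or with a point of the orbit, would then propagate back to $X_0$. This is impossible, because all those points are orthogonal to $X_0$.
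\end{proof}

\subsection{Proving the Existence of a Tolerant Readout}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gauss}}]
Let $\mathcal{K}_j$ be the closure of the union of the points $X_t[u]$ with $t\equiv j$ and $\|u\|_\infty\le\delta_1$, and the segments $[X_t[0],X_t^*]$ with $t\equiv j$ and $t\ge t_1$. These sets are compact by Lemma \ref{lem:net}. By Lemma \ref{lem:sep} and \eqref{eq:mfb}, we can fix $\delta_1\le\delta$ and $t_1$ so that they are disjoint.

Given $\zeta>0$, take $\psi$ from Lemma \ref{lem:flat} with $c_j=f_j$. Define
\[
\tilde w_i=\tfrac1n\Phi(\beta_i,x_i^1,\dots,x_i^d),
\]
where $x^1,\dots,x^d$ are the states whose limits are $X^1,\dots,X^d$. All estimates below hold on $\mathcal{E}_n$, outside an event of vanishing probability. By \eqref{eq:master}, $\sqrt n\,|\tilde w|\le W:=\|\psi\|+1$. The number $W$ depends on $\zeta$, but the constants $C$ do not.

\emph{Step 1: the cycle.} Approximate $x_j^*$ by $x_t[0]$ with $t\equiv j$ large, and apply \eqref{eq:master}. This shows that $\tilde w^\top r_j^*\to H_\psi(X_j^*)$. It also shows that the Gram matrix $(r_i^{*\top}r_j^*/n)$ converges to that of the $R(X_j^*)$, which is nonsingular by Lemmas \ref{lem:flat} and \ref{lem:sep}. Hence there is a readout $\hat w$ with
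\begin{equation}
\hat w^\top r_j^*=f_j\ \text{ for all }j,\qquad\sqrt n\,|\hat w-\tilde w|\le C\zeta. \label{eq:s1}
\end{equation}

\emph{Step 2: the transient.} For each $t$, the number $\tilde w^\top(r(x_t[0])-r_t^*)$ converges to $H_\psi(X_t[0])-H_\psi(X_t^*)$. The modulus of this limit is at most $2\zeta$ for $t<t_1$. For $t\ge t_1$ it is at most $C\zeta\rho^t$, by integration along the segment. At finite $n$, the same number is bounded by $KW\rho^t$ for all $t$. Using the limits for finitely many $t$ and this bound for the rest, we obtain
\begin{equation}
\sum_t\big(\tilde w^\top(r(x_t[0])-r_t^*)\big)^2\le C\zeta^2. \label{eq:s2}
\end{equation}

\emph{Step 3: feedback errors.} Put
\[
\gamma_k=\sup\big\{|\tilde w^\top D(x_t[u])\,y_{t,k}[u]|:t\ge k,\ \|u\|_\infty\le\delta_1\big\}.
\]
For a fixed pair $(t,u)$, the expression converges to $|H_\psi'(X_t[u])Y_{t,k}[u]|\le C\zeta\rho^k$. To bound the supremum, use a net of accuracy $\zeta'$ from Lemma \ref{lem:net}. Telescoping the product that defines $y_{t,k}$ shows that the vectors $D(x_t[u])y_{t,k}[u]$ at a pair and at its partner differ in $\|\cdot\|_n$ by at most
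\[
C_k\sum_{i=0}^{k-1}\big\|\big(D(x_{t-i}[u])-D(x_{t'-i}[u'])\big)\,y_{t'-i,k-i}[u']\big\|_n.
\]
The function $\tanh'$ is $1$-Lipschitz with values in $[0,1]$. So the entries of each diagonal difference have mean fourth power at most $\zeta'^2$. The vectors $y$ in the sum belong to the finite net, and their mean fourth powers converge to $3\|Y\|^4\le C$. By Cauchy--Schwarz, the whole expression is at most $C_k\sqrt{\zeta'}$, with $C_k$ independent of the net. Taking $\zeta'$ small in terms of $k$, $\zeta$ and $W$ gives $\gamma_k\le C\zeta\rho^k$ for each fixed $k$.

For all $k$ we also have $\gamma_k\le CW\rho^k$ by \eqref{eq:entrain}. Splitting the sum as in Step 2 gives $\sum_k\gamma_k\le C\zeta$. Integration from $0$ to $u$ and Young's inequality now yield, for $\|u\|_2\le\delta_1$,
\begin{equation}
\sum_t\big(\tilde w^\top(r(x_t[u])-r(x_t[0]))\big)^2\le C\zeta^2. \label{eq:s3}
\end{equation}

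For the same $u$, \eqref{eq:entrain} and \eqref{eq:lip} give $\sum_t\|r(x_t[u])-r_t^*\|_n^2\le C$. Combining this with \eqref{eq:s1}--\eqref{eq:s3} shows that
\[
\sum_t\big(\hat w^\top r(x_t[u])-f_t\big)^2\le C\zeta^2.
\]
Given $\epsilon\le\delta_1/2$, choose $\zeta$ with $C\zeta^2\le\epsilon^2/2$. Finally, $S_{-1}(\hat w)\le2\alpha(|\hat w|+n^{-1/2})^2=O(1/n)$ for all admissible initializations. This proves \eqref{eq:tol}.
\end{proof}

\subsection{Convergence at Arbitrary Gain}

We now remove the entrainment hypothesis in two regimes. Let $\bar f_t=h\sum_{k\ge0}\lambda^kf_{t-1-k}$ be the target after the leak filter. The condition on $\bar f$ below excludes only $p$ hyperplanes of targets.

\begin{corollary}[FORCE learns periodic sequences]\label{cor:main}
Suppose that either
\begin{enumerate}
\item[(i)] $g<1/2$, or
\item[(ii)] $g$ is arbitrary, $\bar f_t\ne0$ for all $t$, and $\nu$ exceeds a threshold depending on $g,h,f,\nu_0,\nu_1$.
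\end{enumerate}
For every sufficiently small $\epsilon>0$, the following holds with probability tending to one as $n\to\infty$. Conclusions (a) and (c) of Theorem \ref{thm:given} hold for every admissible initialization. For almost every admissible initialization, the cycle learned without noise has all its Floquet multipliers in the closed unit disc.
\end{corollary}

\begin{proof}
The matrix $J$ is almost surely invertible and $x_0$ has a density. By Theorems \ref{thm:given} and \ref{thm:gauss} and Fubini's theorem, it suffices to prove entrainment with constants independent of $n$. We may assume $\|J\|\le3g$, $\|b\|_n\le2\nu$, $\|x_0\|_n\le2\nu_0$ and $\|\beta\|_n\le2\nu_1$.

Take $\delta=1$ in case (i) and $\delta=\frac14\min_t|\bar f_t|$ in case (ii). Define the compact convex sets
\[
\mathcal{C}_t=\{ab+y:\ |a-\bar f_t|\le2\delta,\ \|y\|_n\le\max(3g,2\nu_0)\}.
\]
An input within $\delta$ of $f_t$ maps $\mathcal{C}_t$ into $\mathcal{C}_{t+1}$. Also, for $\|u\|_\infty\le\delta$, the state $x_t[u]$ has such a decomposition with $|a-\bar f_t|\le\lambda^t\|f\|_\infty+\delta$. It therefore lies in $\mathcal{C}_t$ from some time $t_0$ on, where $t_0$ is independent of $n$.

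We claim that for some $0<\theta<1$, with probability tending to one,
\begin{equation}
\|D(x)^{1/2}JD(x')^{1/2}\|\le\theta\qquad\text{for all }x,x'\in\textstyle\bigcup_t\mathcal{C}_t. \label{eq:sat}
\end{equation}
In case (i), any $\theta\in(2g,1)$ works. In case (ii), call coordinate $i$ saturated if $|x_i+\beta_i|\ge\sqrt\nu$. An unsaturated coordinate has $\delta|b_i|\le\sqrt\nu$ or $|y_i+\beta_i|\ge\sqrt\nu$. With probability tending to one, the first condition holds for a fraction $O(\nu^{-1/2})$ of the coordinates. By Markov's inequality, the second holds for a fraction $O(1/\nu)$, uniformly in $y$. So for any $\kappa>0$ and large $\nu$, every $x$ in the union has at most $\kappa n$ unsaturated coordinates.

A given square submatrix of $J$ of size $\lfloor\kappa n\rfloor$ has norm above $2g\sqrt\kappa+1/8$ with probability at most $e^{-n/(128g^2)}$. There are at most $(e/\kappa)^{2\kappa n}$ such submatrices. For small $\kappa$, with probability tending to one, they all have norm at most $1/4$. For large $\nu$, the saturated entries of $D^{1/2}$ are at most $1/(24g)$. Splitting both diagonal factors into saturated and unsaturated parts proves \eqref{eq:sat} with $\theta=1/2$.

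Now let $v_{i+1}=A(x^i)v_i$ for any points $x^i$ of the union, and put $s_i=|D(x^i)^{1/2}v_i|$. We have
\[
v_i=\lambda^iv_0+h\sum_{k<i}\lambda^{i-1-k}JD(x^k)v_k,\qquad\text{so}\qquad s_i\le\lambda^i|v_0|+\theta h\sum_{k<i}\lambda^{i-1-k}s_k.
\]
By induction, $s_i\le\rho^i|v_0|$ with $\rho=\lambda+\theta h<1$. Substituting back gives $|v_i|\le(1+3g/\theta)\rho^i|v_0|$. This is the second bound in \eqref{eq:entrain}, since the first $t_0$ steps only change the constant.

By convexity, a power of the teacher-forced period map is then a contraction of $\mathcal{C}_0$. Its unique fixed point gives the cycle $x^*$. The sets $\mathcal{C}_t$ have bounded diameter in $\|\cdot\|_n$, which gives the first bound in \eqref{eq:entrain}.
\end{proof}

\section{Comparison with Teacher Forcing}
\label{sec:tf}

We now show that the stability in Theorem \ref{thm:given} comes from the closed loop. Teacher forcing uses the same recursion \eqref{eq:rls} but feeds back $f_t+\eta_t$. It customarily discards the transient, so we start both methods at $x_0^*$, with $w_{-1}=0$ and $P_{-1}=I/\alpha$. The hypotheses of Theorem \ref{thm:given} carry over to this starting point. To see this, delay $u$ by $kp$ steps in \eqref{eq:entrain} and \eqref{eq:tol}, let $k\to\infty$, and apply Fatou's lemma.

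Let $w_{\rm TF}$ be the element of least norm in the interpolating set $\mathcal{W}$. Under teacher forcing, $w_t\to w_{\rm TF}$ whenever $t\to\infty$ and $\sigma^2t\to0$. Indeed, $\sum_{s\le t}|r_s-r_s^*|^2\to0$ by \eqref{eq:lip}, so $S_t(w_t)\le\alpha|w_{\rm TF}|^2+o(1)$. Every limit point thus lies in $\mathcal{W}$ and has norm at most $|w_{\rm TF}|$. This covers both the noiseless case and the noise regime in which FORCE succeeds.

\begin{theorem}[Teacher forcing can learn an unstable cycle]\label{thm:tf}
Let $h=1$, and let $f$ repeat the values $0,\kappa,2\kappa$. For small $\kappa>0$ and then small $g>0$, with probability tending to one, the conclusions of Corollary \ref{cor:main} hold while $M_0(w_{\rm TF})$ has an eigenvalue of modulus greater than three.
\end{theorem}

\begin{proof}
The corollary applies once $g<1/2$. For the second claim, begin with $J=0$ at infinite width. The curve $\varphi(v)=\tanh(Bv+\Theta)$ is smooth in $L^2(\Omega)$, and the vectors $\varphi^{(k)}(0)=B^k\tanh^{(k)}(\Theta)$, for $k=0,1,2$, are linearly independent. Let $\psi$ have least norm subject to $H(f_j)=f_{j+1}$, where $H(v)=\langle\psi,\varphi(v)\rangle$.

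The constraints say that the successive divided differences of $H$ at $0,\kappa,2\kappa$ are $\kappa$, $1$ and $-3/(2\kappa)$. Those of $\varphi$ converge to independent vectors as $\kappa\to0$. Hence $\|\psi\|=O(1/\kappa)$ and $H'''=O(1/\kappa)$. The three slopes $H'(f_j)$ are therefore within $O(\kappa)$ of the slopes of the interpolating quadratic, which are $5/2$, $-1/2$ and $-7/2$. Their product is $35/8$. Fix $\kappa$ so that $\prod_jH'(f_j)>4$.

At finite width, mark the quantities for $J=0$ by a superscript $0$. The least-norm readout is $w^0=n^{-1}\sum_jc_jr_j^0$. By the law of large numbers the $c_j$ converge, so the entries of $w^0$ are $O(1/n)$. The matrix $M^0$ has rank one and bounded norm. Its trace $\tau=\prod_jw^{0\top}D_j^0b$ converges to $\prod_jH'(f_j)$.

Now restore $J$, with $\|J\|\le3g$. Since $x_{j+1}^*=Jr_j^*+bf_j$, the cycle moves by at most $3g$ in $\|\cdot\|_n$. The normalized Gram matrix moves by $O(g)$, so $|w_{\rm TF}-w^0|=O(g/\sqrt n)$. The entrywise bound on $w^0$ gives $|(D_j-D_j^0)w^0|=O(g/\sqrt n)$. Thus $\|M_0(w_{\rm TF})-M^0\|=O(g)$, uniformly in $n$. The resolvent
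\[
(\mu I-M^0)^{-1}=\frac{I}{\mu}+\frac{M^0}{\mu(\mu-\tau)}
\]
is bounded on the circle $|\mu-\tau|=1$, also uniformly in $n$. For small $g$, an eigenvalue therefore remains inside this circle.
\end{proof}

\section{Discussions and Conclusion}
\label{sec:end}

We have proved both observations of Sussillo and Abbott for periodic sequences in large nonlinear networks. If the target entrains the network, FORCE keeps the error small from the first step and converges to an exact solution. Training in a closed loop also provides stability that teacher forcing can lack, even when both methods see the same faint noise.

The results have several limits. They are in discrete time, which covers an Euler discretization of the continuous model only when the period is a whole number of steps. The required width depends on the target, and we have not quantified it. The bias variance may be arbitrarily small but must be positive. We feed back the output computed after each weight update, and implementations that feed back the output computed before it are not covered. For $g\ge1/2$, we verify entrainment under strong feedback only, although Theorem \ref{thm:gauss} applies wherever entrainment holds.

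Finally, the noiseless stability statement holds for almost every initialization, which need not include the exact choice $P_{-1}=I/\alpha$. It also allows multipliers on the unit circle. We obtain exponential stability with faint noise and at most stopping times. Whether it holds almost surely without any noise remains open.

\end{document}
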